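# INFINITE ARMS BANDIT: SECOND-ORDER OPTIMALITY

Claude

*Autonomous unpublished manuscript*

> Berry et al. (1997) and Bonald and Proutière (2013) showed that the smallest regret of the infinite arms bandit, with Bernoulli rewards and a uniform prior, is asymptotic to $\sqrt{2n}$. Chan and Hu (2022) found the leading term $N$ for more general rewards and for priors with tail exponent $\beta$, and attained it with their confidence bound target (CBT) algorithm. We determine the second term, with its exact constant, for every $\beta>0$ and for a class that includes Bernoulli, Poisson and zero-inflated losses. It has order $N^{\beta/(\beta+1)}$ when $\beta\ge\frac12$ and order $N^{1/3}$ when $\beta\le\frac12$. A staged version of CBT attains it, whereas CBT misses it even for Bernoulli rewards. For the problem of Berry et al. we obtain three terms, beginning with $\sqrt{2n}+(8n/9)^{1/4}$. We also attain the leading term under a second moment condition in place of exponential moments.

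## 1. Introduction

The infinite arms bandit problem goes back to Berry, Chen, Zame, Heath and Shepp (1997). For Bernoulli rewards with a uniform prior, they placed the smallest regret over $n$ trials asymptotically between $\sqrt{2n}$ and $2\sqrt n$. Bonald and Proutière (2013) closed this gap with a two-target algorithm, and also treated other priors. Chan and Hu (2022) introduced CBT, which attains the optimal leading term for many discrete and continuous rewards.

Wang, Audibert and Munos (2008) and Bayati, Hamidi, Johari and Khosravi (2020) obtained regret rates in related models with many arms. Carpentier and Valko (2015) and Gong and Sellke (2023) studied the different goal of selecting one good arm.

To our knowledge, no term of the optimal regret beyond the first has been identified. The remainder is visible at moderate $n$. Chan and Hu report a simulated CBT regret of 504 at $n=10^5$, where $\sqrt{2n}\approx447$. First-order theory cannot say whether a gap of this kind is avoidable.

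In this paper we find the second term, by proving a lower bound for all algorithms and constructing an algorithm that meets it. Two costs compete. The first is the cost of screening arms at their first positive loss. The second is the cost of testing an arm whose mean is very near the target. Screening dominates when $\beta>\frac12$ and testing dominates when $\beta<\frac12$.

Section 2 fixes the model and Section 3 recalls the closest results. Section 4 describes staged CBT. Section 5 states the lower bound and the main theorems. Section 6 treats general losses at first order. Section 7 is a guide to the proofs.

## 2. Problem set-up

The arm means $\mu_1,\mu_2,\ldots$ are i.i.d. with density $g$ on $(0,\infty)$. Given $\mu_k$, arm $k$ yields i.i.d. non-negative losses with distribution $F_{\mu_k}$ and mean $\mu_k$. A loss is the shortfall of a reward from its upper bound. An algorithm may randomize, may return to earlier arms, and may know $n$, $g$ and the family $F_\mu$.

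Number the arms in the order in which they are first played. Suppose that $K$ arms are played in $n$ trials, arm $k$ being played $n_k$ times. The regret is
$$R_n=E\sum_{k\le K}n_k\mu_k,$$
and $R_n^*$ denotes its infimum over all algorithms.

For a single arm with losses $X_1,X_2,\ldots$, we write $P_\mu,E_\mu$ when its mean is $\mu$, and $P_g,E_g$ when $\mu$ is drawn from $g$. A *failure* is a positive loss. Let $T_j$ be the time of the $j$th failure and $V_t$ the number of failures in $t$ plays.

Let $q=q(\mu)=P_\mu(X>0)$. Let $Q_\mu$ be the distribution of $X$ given $X>0$, and $m(\mu)=\mu/q(\mu)$ its mean. We assume throughout that $\lambda=E_g\,m(\mu)$ is finite. Note that $E_g\mu\le\lambda$.

Put $p(\zeta)=P_g(\mu\le\zeta)$ and $v(\zeta)=E_g(\zeta-\mu)^+$. Following Chan and Hu, define $\zeta_n$ by $nv(\zeta_n)=\lambda$, and set
$$N=n\zeta_n,\qquad p_n=p(\zeta_n).$$

## 3. Preliminary background

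We write $a\wedge b=\min(a,b)$, $a^\pm=\max(\pm a,0)$ and $E(Y;A)=E(Y\mathbf 1_A)$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$. Chan and Hu work under the following conditions.

**(A1)** $g(\mu)\sim\alpha\mu^{\beta-1}$ as $\mu\to0$, for some $\alpha,\beta>0$.

**(A2)** $\inf_\mu q(\mu)/(\mu\wedge1)>0$.

Condition (A1) gives
$$p_n\sim\frac{\alpha\zeta_n^\beta}{\beta},\qquad Np_n\to(\beta+1)\lambda,\qquad N\sim\Big(\frac{\lambda\beta(\beta+1)}{\alpha}\Big)^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}.\tag{3.1}$$

Two earlier algorithms are relevant. Both play the arms one after another.

1. *Two-target.* An arm is discarded if its first or its $f$th failure comes too early. For the uniform prior, the first failure is too early if $T_1\le\lfloor(n/2)^{1/3}\rfloor$. For Bernoulli rewards, $\limsup R_n/N$ tends to 1 as $f\to\infty$.

2. *CBT.* Let $\bar X_t$ and $\hat\sigma_t^2$ be the sample mean and variance of an arm. The arm is discarded once $\max(\bar X_t/b_n,\ \bar X_t-c_n\hat\sigma_t/\sqrt t)$ exceeds $\zeta_n$. Here $b_n,c_n\to\infty$ more slowly than every power of $n$.

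The main theorem of Chan and Hu states that CBT has $R_n\sim N$. It assumes (A1), (A2) and one of two further conditions, (B1) for integer losses and (B2) for continuous losses. Both require exponential moments.

## 4. Proposed methodology

In this section and the next we consider losses for which good arms rarely fail.

**(C1)** $q$ is differentiable for small $\mu$. As $\mu\to0$, $q(\mu)\to0$ and $q'(\mu)\to1/m$ for some $0<m<\infty$.

It follows that $m(\mu)\to m$. Let $q_0=q(\zeta_n)$, and define three failure-time targets
$$s_j=\Big\lfloor\frac m{\zeta_n}\Big(\frac{m\Gamma(\beta+j+2)}N\Big)^{\frac1{\beta+j}}\Big\rfloor\asymp\zeta_n^{-\frac j{\beta+j}},\qquad j=1,2,3.$$

Define a width $w$ and a time scale $t_0$ by
$$w^2t_0=m\zeta_n,\qquad\zeta_nt_0=(\beta+1)nw.\tag{4.1}$$
Thus $w=\zeta_n\{m/[(\beta+1)N]\}^{1/3}$, $t_0\asymp nN^{-1/3}$ and $\zeta_nt_0\asymp N^{2/3}$.

For $t\le t_0$, our lower confidence bound for $q$ is
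$$L_t=t^{-1}\big[(\sqrt{V_t}-c_t)^+\big]^2,\qquad c_t=\sqrt{2\log(t_0/t)}.$$

Let $0<\epsilon\le1$ and $d=\lfloor\epsilon t_0\rfloor$. With $U_i$ independent and uniform on $(0,1)$, put
$$Z_i=\frac{V_{id}-V_{(i-1)d}-U_i-dq_0}{\sqrt{t_0q_0}}.\tag{4.2}$$
Let $\sigma\in\{\epsilon,2\epsilon,\ldots,\infty\}$ be a possibly randomized stopping rule that observes $Z_i$ at time $i\epsilon$.

**Staged CBT.** Start with arm 1. After the $t$th play of the current arm, discard it and move to a new arm if any of the following holds.

- (a) $t=T_j\le s_j$ for some $j\in\{1,2,3\}$.
- (b) $t\in\{1,2,4,8,\ldots\}$, $t\le d$ and $L_t>q_0$.
- (c) $t=id$ for some $i$, and $\sigma=i\epsilon$.

Informally, stage (a) removes most arms at the price of one failure each. Stage (b) removes the remaining arms whose means exceed $\zeta_n$ by much more than $w$. Stage (c) decides on the arms within $O(w)$ of $\zeta_n$.

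Failure-time targets are due to Bonald and Proutière, although our values differ from theirs. Comparing a confidence bound with a target is the idea of Chan and Hu. A confidence coefficient that depends on $t/t_0$ follows Lai (1987).

## 5. Optimality

### 5.1 Regret lower bound

The testing cost is described by a stopping problem with no parameters. Under $P^\delta$, let $B$ be Brownian motion with drift $\delta$ and unit variance. For a possibly randomized stopping time $\sigma\in[0,\infty]$, let
$$\rho_M(\sigma)=\int_{-M}^ME^\delta\big[\delta^+\mathbf 1_{\{\sigma=\infty\}}+(\delta^-+\sigma)\mathbf 1_{\{\sigma<\infty\}}\big]\,d\delta.$$
Then $\chi_M=\inf_\sigma\rho_M(\sigma)$ is non-decreasing in $M$. Let $\chi=\lim_{M\to\infty}\chi_M$. This is a variant of the sequential test for the sign of a drift in Chernoff (1965). Here sampling time is charged only upon rejection.

**Lemma 1.** $0<\chi<\infty$.

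*Proof.* For $0<\delta\le M$, the integrands at $\delta$ and $-\delta$ sum to at least $\delta[P^\delta(\sigma>\delta)+P^{-\delta}(\sigma\le\delta)]$. By the Neyman–Pearson lemma this is at least $2\delta\Phi(-\delta^{3/2})$, where $\Phi$ is the standard normal distribution function. Hence $\chi>0$. Finiteness is shown in Section B. ∎

The next condition ensures that the sizes of failures carry little information about a small $\mu$. Let Hel denote Hellinger distance.

**(C2)** $Q_\mu$ converges in total variation to some $Q_0$ as $\mu\to0$, and $\mathrm{Hel}(Q_\mu,Q_{\mu'})=o(|\log(\mu/\mu')|)$ as $\mu,\mu'\to0$.

Define
$$D_0=\beta\Big(\frac m{\beta+1}\Big)^{2/3},\qquad D_1=\frac{[m\Gamma(\beta+3)]^{1/(\beta+1)}}{\beta+2}.$$

**Lemma 2.** *Under* (A1), (A2), (C1) *and* (C2),
$$R_n^*\ge N+[D_1+o(1)]N^{\frac\beta{\beta+1}}+[\chi D_0+o(1)]N^{\frac13}.$$

### 5.2 Optimality of staged CBT

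**Theorem 1.** *Assume* (A1), (A2), (C1) *and* (C2). *As $n\to\infty$,*
$$R_n^*-N\sim\begin{cases}D_1N^{\beta/(\beta+1)}&\text{if }\beta>\frac12,\\[2pt](D_1+\chi D_0)N^{1/3}&\text{if }\beta=\frac12,\\[2pt]\chi D_0N^{1/3}&\text{if }\beta<\frac12.\end{cases}$$
*The regret of staged CBT has the same expansion for suitable $\epsilon=\epsilon_n$ and $\sigma=\sigma_n$. If $\beta>\frac12$, we may take $\epsilon=1$ and omit stage* (c).

No rate of convergence is needed in (A1), because $N$ is defined through the exact root $\zeta_n$. Unlike CBT, staged CBT uses $m$ and $q(\zeta_n)$. For Bernoulli rewards these are $1$ and $\zeta_n$.

In the original problem of Berry et al. we can go one term further.

**Theorem 2.** *For Bernoulli rewards with the uniform prior,*
$$R_n^*=(2n)^{1/2}+(2/3)^{1/2}(2n)^{1/4}+\big[(9/8)^{1/3}+2^{-2/3}\chi+o(1)\big](2n)^{1/6}.$$
*Staged CBT attains this expansion for suitable $\epsilon_n$ and $\sigma_n$.*

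The earlier algorithms miss the second term by a power of $n$.

**Corollary 1.** *For Bernoulli rewards under* (A1), *CBT has $R_n\ge N+cN/b_n$ for some $c>0$ and all large $n$. For the uniform prior, the two-target algorithm has $R_n\ge\sqrt{2n}+cn^{1/3}$ for all large $n$, however $f$ is chosen.*

*Example 1.* Let $P_\mu(X=x)$ be proportional to $\gamma_x\theta^x$ for $x=0,1,\ldots$, where $\gamma_0,\gamma_1>0$. This covers Bernoulli, binomial, Poisson and geometric losses. Both $\mu$ and $q$ are analytic and increasing in $\theta$, with derivative $\gamma_1/\gamma_0$ at $0$. Hence (A2) and (C1) hold with $m=1$.

The distribution $Q_\mu$ tends to the point mass at 1. Its Fisher information for $\log\theta$ is $\mathrm{Var}(X\mid X>0)$, which tends to 0. Since $d\log\mu/d\log\theta\to1$, (C2) holds.

*Example 2.* Let $Q_0$ be any distribution on $(0,\infty)$ with finite mean $m$, and let $g$ be supported on $(0,m)$. Let $X$ be drawn from $Q_0$ with probability $\mu/m$, and be 0 otherwise. Then (A2), (C1) and (C2) hold. Thus Theorem 1 allows losses of infinite variance.

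## 6. Methodology for general losses

Continuous losses do not satisfy (C1), and we do not determine their second term. We can, however, weaken the conditions for attaining the first. *Modified CBT* plays the arms one after another, and discards an arm once
$$\max(\bar X_t/b,\ \bar X_t-b/t)>\zeta_n,\qquad b=\log n.$$

**Theorem 3.** *Assume* (A1), *and that $E_\mu X^2\le\kappa\mu(1+\mu)$ for some $\kappa$ and all $\mu$. Then modified CBT has $R_n\le[1+o(1)]N$. If in addition $q\equiv1$, or $q(\mu)\to0$ as $\mu\to0$, then $R_n\sim R_n^*\sim N$.*

This covers every model in the main theorem of Chan and Hu. Each of (B1) and (B2) gives $E_\mu e^{\theta X}\le e^{2\theta\mu}$ at $\theta=c/(1+\mu)$ for some $c>0$, and the second moment bound follows. Moreover (B1) implies $q(\mu)\to0$, and (B2) implies $q\equiv1$.

Some extra condition is needed for the lower bound, although Lemma 2 of Chan and Hu (arXiv version) states it under (A1) and (A2) alone. Take $g$ uniform on $(0,1)$. Let $X\equiv\mu$ for $\mu\le\frac12$, and let $X$ be Bernoulli otherwise. Then $\lambda=\frac58$ and $N=\sqrt{5n/4}$. Playing each arm once, and keeping the first with $0<X\le n^{-1/2}$, has regret at most $\sqrt n$. Our proofs do not use that lemma.

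## 7. Supplementary Materials

The proofs follow the references. Section A proves Lemma 2 and Corollary 1. Sections B, C and D prove Theorems 1, 2 and 3 respectively.

## References

Bayati, M., Hamidi, N., Johari, R. and Khosravi, K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Berry, D., Chen, R., Zame, A., Heath, D. and Shepp, L. (1997). Bandit problems with infinitely many arms. *Ann. Statist.* **25** 2103–2116.

Bonald, T. and Proutière, A. (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NIPS* **26** 2184–2192.

Carpentier, A. and Valko, M. (2015). Simple regret for infinitely many armed bandits. *ICML*.

Chan, H. P. and Hu, S. (2022). Infinite-arms bandit: optimality via confidence bounds. *Statist. Sinica* **32** 1683–1699. arXiv:1805.11793.

Chernoff, H. (1965). Sequential test for the mean of a normal distribution III (small $t$). *Ann. Math. Statist.* **36** 28–54.

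Gittins, J. (1989). *Multi-armed Bandit Allocation Indices*. Wiley.

Gong, X.-Y. and Sellke, M. (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15** 1091–1114.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* **10** 29–35.

Wang, Y., Audibert, J.-Y. and Munos, R. (2008). Algorithms for infinitely many-armed bandits. *NIPS* **21**.

# Supplementary Material

## A. Proof of Lemma 2

We begin with two approximations, which are used again in Section B.

**Lemma 3.** *Assume* (A1), (A2) *and* (C1). *Let $f\ge0$, $E_gf<\infty$ and $f(\mu)\to f_0<\infty$ as $\mu\to0$. For fixed integers $i\ge0$ and $j\ge1$, as $t\to\infty$,*
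$$E_g[fq^i(1-q)^t]=[f_0+o(1)]\,\alpha m^\beta\Gamma(\beta+i)\,t^{-\beta-i},\tag{A.1}$$
$$E_g(f;T_j>t)=[f_0+o(1)]\frac{\alpha m^\beta\Gamma(\beta+j)}{\beta\Gamma(j)}\,t^{-\beta}.\tag{A.2}$$
*If $\zeta\sim\zeta_n$, then*
$$nE_g[(\zeta-\mu)^+q^j]\sim\frac{\beta p_nN(\zeta_n/m)^j}{(\beta+j)(\beta+j+1)}.\tag{A.3}$$

*Proof.* Fix a small $\eta>0$. By (A2), the range $\mu\ge\eta$ contributes an exponentially small amount to (A.1). On $(0,\eta)$, substitute $\mu=mx/t$ and use dominated convergence. For (A.2), expand $P_\mu(T_j>t)=\sum_{i<j}\binom tiq^i(1-q)^{t-i}$ and use $\sum_{i<j}\Gamma(\beta+i)/i!=\Gamma(\beta+j)/[\beta\Gamma(j)]$. Relation (A.3) follows by integration from (A1) and $q\sim\mu/m$. ∎

**Lemma 4.** *Assume* (A1) *and* (C1). *Fix $\epsilon$, $\delta$ and an integer $I$. Let $\zeta\sim\zeta_n$ and $\mu=\zeta+\delta w$, and use $q_0=q(\zeta)$ in* (4.2).

(i) *Under $P_\mu$, $(Z_i)_{i\le I}$ converges in total variation to $(B_{i\epsilon}-B_{(i-1)\epsilon})_{i\le I}$ under $P^\delta$.*

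(ii) *Under* (C2), *replacing $Q_\mu$ by $Q_\zeta$ changes the distribution of $(X_t)_{t\le Id}$ by $o(1)$ in total variation.*

*Proof.* The block counts are independent binomials whose variances tend to infinity. By (C1) and (4.1),
$$\frac{d(q-q_0)}{\sqrt{t_0q_0}}\to\epsilon\delta,\qquad\frac{dq(1-q)}{t_0q_0}\to\epsilon.$$
The local limit theorem gives pointwise convergence of the density of $Z_i$, and Scheffé's lemma gives (i).

In (ii), the squared Hellinger distance for one loss is $q\,\mathrm{Hel}^2(Q_\mu,Q_\zeta)=o(w^2/\zeta)=o(1/t_0)$. Squared Hellinger distance is subadditive over independent coordinates, and $Id=O(t_0)$. ∎

We now compare each play with a constant charge $\zeta$, a device familiar from index theory (Gittins, 1989). The event $\{k\le K\}$ is independent of arm $k$, and $\sum n_k=n$. Hence for every algorithm and every $\zeta>0$,
$$R_n-n\zeta=E\sum_{k\le K}\big[n_k(\mu_k-\zeta)^++(n-n_k)(\zeta-\mu_k)^+\big]-nv(\zeta)EK.\tag{A.4}$$
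Condition on the loss sequences of all other arms and on the algorithm's randomization. This determines $\{k\le K\}$. On that event, $n_k$ is a stopping time of arm $k$ with values in $[1,n]$.

Fix $M$ and let $\zeta\sim\zeta_n$. Put $\zeta'=\zeta-Mw$ and $n'=n-Mt_0$. The $k$th summand in (A.4) equals $\xi_k+\xi_k'$, where
$$\xi_k=n_k(\mu_k-2\zeta)^++(n'-n_k)^+(\zeta'-\mu_k)^+,$$
$$\xi_k'=n_k[(\mu_k-\zeta)^+\wedge\zeta]+(n-n_k)[(\zeta-\mu_k)^+\wedge Mw]+[(n-n_k)\wedge Mt_0](\zeta'-\mu_k)^+.$$
For a stopping time $1\le\tau\le n$ of a single arm, let
$$\Psi(\tau)=E_g\big[\tau(\mu-2\zeta)^++(n'-\tau)^+(\zeta'-\mu)^+\big].$$
Then
$$R_n\ge n\zeta+\big[\inf_\tau\Psi(\tau)-nv(\zeta)\big]EK+E\sum_{k\le K}\xi_k'.\tag{A.5}$$

The next two lemmas hold under the conditions of Lemma 2.

**Lemma 5.** $\inf_\tau\Psi(\tau)\ge\lambda+[D_1+o(1)]p_nN^{\beta/(\beta+1)}$.

**Lemma 6.** *Uniformly over algorithms, $E\sum_{k\le K}\xi_k'\ge[\chi_MD_0+o(1)]N^{1/3}$.*

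*Proof of Lemma 2.* Take $\zeta=\zeta_n+H/n$, where $H=(D_1-\eta)N^{\beta/(\beta+1)}$ and $0<\eta<D_1$. Since $v'=p$ is non-decreasing,
$$nv(\zeta)\le\lambda+p(\zeta)H=\lambda+[1+o(1)]p_nH.\tag{A.6}$$
By Lemma 5, the bracket in (A.5) is non-negative for large $n$. Lemma 6 then gives
$$R_n^*\ge N+H+[\chi_MD_0+o(1)]N^{1/3}.\tag{A.7}$$
Let $\eta\to0$ and $M\to\infty$. ∎

*Proof of Lemma 5.* Choose integers $s$ with $s/s_1\to\infty$ and $s\zeta_n\to0$. Note that
$$p_nN^{\beta/(\beta+1)}\asymp s_1^{-\beta}\asymp\zeta_ns_1\to0.$$
Say that $\tau$ *stops on* a sequence of length $s$ if $\tau\le s$ when that sequence gives the first $s$ losses.

If $\tau$ stops on the zero sequence, then
$$\Psi(\tau)\ge E_g(\mu-2\zeta)^++(n'-s)E_g[(\zeta'-\mu)^+(1-q)^s]\to E_g\mu+\lambda.$$
This is more than we need, so suppose that it does not.

For $t\le s$, let $A_t$ be the set of $x>0$ such that $\tau$ stops on the sequence with $x$ in position $t$ and zeros elsewhere. Let $\tau'=T_1$ if $T_1\le s$ and $X_{T_1}\in A_{T_1}$. Otherwise let $\tau'=T_2\wedge s$. Then $\tau\ge\tau'$, so the first term of $\Psi$ is at least $E_g(\mu\tau')-2\zeta E_g(T_2\wedge s)$. By (A.2),
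$$\zeta E_g(T_2\wedge s)=O(\zeta s^{1-\beta}+\zeta\log s)=o(s_1^{-\beta}).$$

Wald's identity gives $\mu E_\mu\tau'=m(\mu)E_\mu V_{\tau'}$. Moreover
$$V_{\tau'}\ge1+\mathbf 1_{\{T_1\le s,\ X_{T_1}\notin A_{T_1}\}}-\mathbf 1_{\{T_2>s\}},$$
and $E_g[m(\mu);T_2>s]=o(s_1^{-\beta})$. In the second term of $\Psi$, keep only the sequences with exactly one failure. We obtain
$$\begin{aligned}\Psi(\tau)\ge\lambda-o(s_1^{-\beta})+\sum_{t\le s}\Big\{&(n'-s)E_g[(\zeta'-\mu)^+q(1-q)^{s-1}Q_\mu(A_t)]\\&+E_g[m(\mu)q(1-q)^{t-1}Q_\mu(A_t^c)]\Big\}.\end{aligned}\tag{A.8}$$

Let $a=\beta p_nN\zeta_n/[m(\beta+1)(\beta+2)]$. By (A.3) and (C2), the first term in braces is $a[Q_0(A_t)+o(1)]$, uniformly in $t$ and $\tau$.

For the second term, apply (A.1) with $f=m(\mu)$ and with $f=m(\mu)\|Q_\mu-Q_0\|_{TV}$. The definition of $s_1$ gives $\alpha m^{\beta+1}\Gamma(\beta+1)s_1^{-\beta-1}\sim a$. So for fixed $0<\eta<1$, uniformly over $\eta s_1\le t\le s_1/\eta$, the second term is
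$$a(s_1/t)^{\beta+1}[1-Q_0(A_t)+o(1)].$$
The sum in (A.8) is therefore at least
$$as_1\Big[\int_\eta^{1/\eta}(1\wedge x^{-\beta-1})\,dx+o(1)\Big].$$
The integral tends to $1+1/\beta$ as $\eta\to0$, and $as_1(1+1/\beta)\sim D_1p_nN^{\beta/(\beta+1)}$. ∎

*Proof of Lemma 6.* Let $J<G$ be the first two arms in the infinite sequence with means at most $\zeta+Mw$. Let $\tau$ be the number of plays of arm $J$ before arm $G$ is first played, with $\tau=\infty$ if $G>K$.

Condition on $J$, $G$, all other arms and the randomization. Arms $J$ and $G$ are then independent, with means drawn from $g$ conditioned on $(0,\zeta+Mw]$. Also $\tau$ is a stopping time of arm $J$ that does not depend on arm $G$.

Write $\mu_J=\zeta+\delta w$. The density of $\delta$ is $[1+o(1)]\beta w/\zeta_n$, uniformly on $[-M,M]$. Suppose that $|\delta|\le M$, and that $n$ is so large that $Mw\le\zeta$.

If $\tau=\infty$ and $\delta>0$, every arm played has mean at least $\mu_J$. Hence $\sum\xi_k'\ge nw\delta$.

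If $\tau<\infty$ and $\mu_G\le\zeta'$, then $n-n_G\ge n_J\ge\tau$, and so
$$\begin{aligned}\xi_J'+\xi_G'&\ge(n-n_J)w\delta^-+n_JMw+(\tau\wedge Mt_0)(\zeta'-\mu_G)\\&\ge nw\delta^-+(\tau\wedge Mt_0)(\zeta'-\mu_G).\end{aligned}$$

We have $P(\mu_G\le\zeta')\to1$ and $E(\zeta'-\mu_G)^+\sim\zeta_n/(\beta+1)=nw/t_0$. Since $\beta nw^2/\zeta_n=D_0N^{1/3}$, it follows that $E\sum\xi_k'$ is at least $[1+o(1)]D_0N^{1/3}$ times
$$\int_{-M}^ME\Big[\delta^+\mathbf 1_{\{\tau=\infty\}}+\Big(\delta^-+\frac\tau{t_0}\wedge M\Big)\mathbf 1_{\{\tau<\infty\}}\,\Big|\,\delta\Big]d\delta.\tag{A.9}$$

Fix $\epsilon$. Replacing $\tau$ by $\infty$ when $\tau>Mt_0$ does not increase (A.9). Rounding the other values up to a multiple of $d$ increases it by at most $2M\epsilon$. The resulting rule uses a bounded number of blocks.

We transfer this rule to $B$. The variable $Z_i$ determines the $i$th block count by rounding. Apply the same map to $B_{i\epsilon}-B_{(i-1)\epsilon}$, truncating to $[0,d]$. Place that many failures uniformly in the block, and draw their sizes from $Q_\zeta$. Run the rule on these losses, and set $\sigma=i\epsilon$ if it stops at $id$.

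This construction does not depend on $\delta$. By Lemma 4 and bounded convergence, (A.9) is at least
$$\rho_M(\sigma)-2M\epsilon-o(1)\ge\chi_M-2M\epsilon-o(1),$$
uniformly over rules. Let $\epsilon\to0$. ∎

*Proof of Corollary 1.* Suppose that an algorithm discards an arm at $T_1$ whenever $T_1\le s$, where $s/s_1\to\infty$ and $s\zeta_n\to0$. Each stopping time $\tau=n_k$ either stops on the zero sequence or has $1\in A_t$ for all $t\le s$. In both cases the proof of Lemma 5 gives $\Psi(\tau)\ge\lambda+[1+o(1)]as$.

Apply (A.5), with the infimum restricted to these $\tau$, and (A.6), taking $H=as/(2p_n)\asymp N\zeta_ns$. This gives $R_n\ge N+H$ for large $n$. For CBT we can take $s\sim1/(b_n\zeta_n)$. For the two-target algorithm we take $s=\lfloor(n/2)^{1/3}\rfloor$, noting that $s_1\asymp n^{1/4}$ and $N\zeta_n=2$. ∎

## B. Proof of Theorem 1

Let $y=(N^{-1/(\beta+1)}+N^{-2/3})^{1/2}$ and
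$$h_j=p_n^{-1}\big\{E_g[m(\mu);T_j>s_j]+nE_g[(\zeta_n-\mu)^+(s_jq)^j/j!]\big\}.$$
By (A.2) and (A.3),
$$h_j\sim D_jN^{\frac\beta{\beta+j}},\qquad D_j=\frac{m\Gamma(\beta+j+1)}{j!}\,[m\Gamma(\beta+j+2)]^{-\frac\beta{\beta+j}}.\tag{B.1}$$
For $j=1$ this agrees with the definition in Section 5. For a rule $\sigma$ as in Section 4, we compute $\rho_M(\sigma)$ by giving it the increments of $B$ in place of the $Z_i$.

**Lemma 7.** *Assume* (A1), (A2) *and* (C1). *There are constants $M_0$ and $C_\beta$, depending only on $\beta$, with the following property. Fix $M\ge M_0$ and $M^{-3/2}\le\epsilon\le1$. Fix a rule $\sigma$ that stops at $i\epsilon$ only if $i\epsilon\le2M$ and $Z_1+\cdots+Z_i>0$. Then staged CBT satisfies*
$$R_n\le N+[1+O(y)]\Big\{h_1+h_2+O(h_3\log n)+[\rho_M(\sigma)+C_\beta M\epsilon+o(1)]D_0N^{1/3}\Big\}.$$

*Proof of Theorem 1.* First take $M=M_0$, $\epsilon=1$ and $\sigma\equiv\infty$. Lemma 7 and (B.1) give
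$$R_n\le N+[D_1+o(1)]N^{\beta/(\beta+1)}+O(N^{1/3}).$$
This is the required upper bound when $\beta>\frac12$. Comparing it with (A.7), for Bernoulli rewards and $\beta=\frac14$, shows that $\sup_M\chi_M<\infty$. This completes the proof of Lemma 1.

For general $\beta$, let $\epsilon=M^{-3/2}$ and choose a stopping time $\sigma$ with $\rho_M(\sigma)\le\chi_M+1/M$. Replace values above $M$ by $\infty$, and round the others up to a positive multiple of $\epsilon$. This raises $\rho_M$ by at most $2M\epsilon$.

Next replace $\sigma$ by $\infty$ on $\{\sigma<\infty,\ B_\sigma\le0\}$. This changes $\rho_M$ by
$$E^0\Big[\int_{-M}^M(\delta-\sigma)e^{\delta B_\sigma-\delta^2\sigma/2}\,d\delta\,;\ \sigma<\infty,\ B_\sigma\le0\Big]\le0.$$
The Brownian bridges between grid points have a distribution free of $\delta$, so they can be simulated. Thus $\sigma$ is a randomized rule of the kind required in Lemma 7, and
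$$\rho_M(\sigma)+C_\beta M\epsilon\le\chi+O(M^{-1/2}).$$
Letting $M=M_n\to\infty$ sufficiently slowly gives the upper bound for every $\beta$. Lemma 2 gives the matching lower bound. ∎

*Proof of Lemma 7.* Write $\zeta=\zeta_n$ and $\mu=\zeta+\delta w$, and let $n$ be large. The letter $C$ denotes constants that depend only on $\beta$. Let $T_a,T_b,T_c$ be the first times at which (a), (b), (c) hold, and let $T$ be their minimum. If $T$ is finite, then $T\le2Mt_0\le n$.

*Step 1: reduction to one arm.* Let $\pi=P_g(T=\infty)>0$ and $\bar\mu=E_g(\mu\mid T=\infty)$. Define
$$r(\mu)=(\mu-\bar\mu)^+E_\mu(T;T<\infty)+n(\mu-\zeta)^+P_\mu(T=\infty)+n(\zeta-\mu)^+P_\mu(T<\infty).$$
Let $\omega$ be the $g$-integral of the last two terms. Since $nv(\zeta)=\lambda$,
$$n\pi(\bar\mu-\zeta)=\omega-\lambda.\tag{B.2}$$

Let $R(\ell)$ be the regret of the same rule over $\ell$ trials, with $R(\ell)=0$ for $\ell\le0$. For $\ell\ge1$,
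$$R(\ell)\le\pi\bar\mu\ell+E_g[\mu T+R(\ell-T);T<\infty].$$
Let $A$ be the larger of $\pi^{-1}E_g[(\mu-\bar\mu)^+T;T<\infty]$ and $2Mt_0\bar\mu$. The bound $R(\ell)\le A+\bar\mu\ell$ is trivial for $-2Mt_0\le\ell\le0$. It follows for $\ell\ge1$ by induction. With (B.2), this gives
$$R_n\le\max\big\{N+(E_gr-\lambda)/\pi,\ (n+2Mt_0)\bar\mu\big\}.\tag{B.3}$$

*Step 2: tail bounds.* For $x\ge0$, each of the events $\sqrt{V_t}\ge\sqrt{tq}+x$ and $\sqrt{V_t}\le\sqrt{tq}-x$ has probability at most $e^{-x^2}$ (cf. Okamoto, 1959). Indeed, the Chernoff bound at level $z$ has exponent at least
$$z\log\frac z{tq}-z+tq\ge(\sqrt z-\sqrt{tq})^2.$$

Put $\Delta=\sqrt{t_0}\,|\sqrt q-\sqrt{q_0}|$, so that $\Delta^2\le t_0$. If $q<q_0$, union bounds give
$$P_\mu(T_b<\infty)\le\sum_uu^2e^{-u\Delta^2},\qquad P_\mu(T_c<\infty)\le\sum_{i\ge1}e^{-id\Delta^2/t_0},\tag{B.4}$$
where $u$ ranges over the numbers $2^i/t_0\le\epsilon$. The second bound holds because $T_c=id$ implies $V_{id}>idq_0$.

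If $q>q_0$ and $\Delta\ge2$, then
$$P_\mu(T_b>t)\le e^{-t\Delta^2/(8t_0)}\qquad\text{for }32t_0\Delta^{-2}\log\Delta\le t\le d.\tag{B.5}$$
To see this, let $t'=ut_0$ be the power of two in $(t/2,t]$. Then $u\ge16\Delta^{-2}\log\Delta$, so $c_{t'}^2\le4\log\Delta\le u\Delta^2/4$. Hence $T_b>t$ implies $\sqrt{V_{t'}}\le\sqrt{t'q}-\sqrt u\,\Delta/2$, and (B.5) follows.

*Step 3: arms with $\mu\ge2\zeta$.* By (C1) and (A2), $q\ge\frac32q_0$, and so $\Delta^2\ge t_0q/30$. Let $t^*=\lceil720q^{-1}\log n\rceil$, which is at most $d$. By (B.5), $P_\mu(T_b>t^*)\le n^{-3}$.

We have $r(\mu)\le\mu E_\mu(T\wedge n)$ and
$$T\wedge n\le T_1+\sum_{j=1}^2(T_{j+1}-T_j)\mathbf 1_{\{T_j>s_j\}}+t^*\mathbf 1_{\{T_3>s_3\}}+n\mathbf 1_{\{T_b>t^*\}}.$$
Given $\mu$, the gaps between failures are independent with mean $1/q$. Therefore
$$E_g(r;\mu\ge2\zeta)\le\lambda+\sum_{j=1}^2E_g[m(\mu);T_j>s_j]+O(\log n)E_g[m(\mu);T_3>s_3]+\lambda n^{-2}.\tag{B.6}$$
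These arms contribute at most $\lambda n^{-2}$ to $\omega$.

*Step 4: arms with $\mu<2\zeta$.* Define $r_{bc}$ and $r_c$ like $r$, with $T_b\wedge T_c$ and $T_c$ in place of $T$ and with the same $\bar\mu$. Separating the event $\{T_a<\infty\}$ gives
$$r\le2\zeta s_3+n(\zeta-\mu)^+\sum_{j=1}^3\frac{(s_jq)^j}{j!}+r_{bc},\tag{B.7}$$
and $\zeta s_3\to0$. Next separate the event $\{T_b<\infty\}=\{T_b\le d\}$. Since $\zeta t_0=(\beta+1)nw$,
$$\frac{r_{bc}}{nw}\le\begin{cases}C|\delta|\,[P_\mu(T_b<\infty)+P_\mu(T_c<\infty)]&\text{if }\delta<-M,\\r_c/(nw)+C\epsilon+\delta^-P_\mu(T_b<\infty)&\text{if }|\delta|\le M,\\Ct_0^{-1}E_\mu(T_b\wedge d)+C\delta P_\mu(T_b>d)&\text{if }\delta>M.\end{cases}$$

By (C1) and (4.1), $q-q_0$ has the sign of $\delta$, and $\Delta\ge|\delta|/3$. For $\mu<\zeta/2$ we have $|\delta|\asymp N^{1/3}$, so (B.4) gives $r_{bc}=O(N\Delta^{-4})=o(1)$. This range contributes $o(p_n)$ to $E_gr_{bc}$.

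On $[\zeta/2,2\zeta]$ we have $nw\,g(\mu)\,d\mu\le Cp_nD_0N^{1/3}\,d\delta$. If $M_0$ is large enough, (B.5) applies at $t=d$ for all $\delta>M$, because $\epsilon\ge M^{-3/2}$. Summing (B.5) over $t$ also gives $E_\mu(T_b\wedge d)\le Ct_0\delta^{-2}\log\delta$ for $\delta>M$. Apart from the term $r_c$, the integrals over $\delta$ are thus bounded by constant multiples of
$$M\epsilon,\qquad\sum_uu^2\int_0^\infty\delta e^{-u\delta^2/9}d\delta\le9\epsilon,\qquad\int_M^\infty\frac{\log\delta}{\delta^2}\,d\delta,\qquad\int_M^\infty\delta e^{-\epsilon\delta^2/80}d\delta.$$
Each is at most $CM\epsilon$, since $\epsilon\ge M^{-3/2}$. Hence
$$E_g(r_{bc};\mu<2\zeta)\le E_g(r_c;|\delta|\le M)+[C_\beta M\epsilon+o(1)]p_nD_0N^{1/3}.\tag{B.8}$$

*Step 5: conclusion.* For $|\delta|\le M$ we have the crude bound $r_c=O(nw)$. Together with Step 3, (B.1), (B.7) and (B.8), it gives $\omega=O(p_nNy^2)=o(1)$.

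Let $W$ be the symmetric difference of $\{T=\infty\}$ and $\{\mu\le\zeta\}$. Then $\omega=nE_g(|\mu-\zeta|;W)$, and
$$|\pi-p_n|\le P_g(W)\le P_g(|\mu-\zeta|\le y\zeta)+\frac\omega{Ny}=O(p_ny).\tag{B.9}$$
By (B.2) and (3.1), $\zeta-\bar\mu\sim\zeta/(\beta+1)$. So the second entry of the maximum in (B.3) is less than $N$.

It also follows that $\mu-\bar\mu\sim nw/t_0$, uniformly for $|\delta|\le M$. Lemma 4(i) and bounded convergence now give
$$E_g(r_c;|\delta|\le M)=[\rho_M(\sigma)+o(1)]p_nD_0N^{1/3}.$$
Substituting this and (B.6)–(B.9) into (B.3) proves the lemma. ∎

## C. Proof of Theorem 2

Here $\lambda=m=\alpha=\beta=1$, $N=\sqrt{2n}$ and $p_n=\zeta_n=2/N$. The constants are $D_0=2^{-2/3}$, $D_1=(2/3)^{1/2}$ and $D_2=(9/8)^{1/3}$.

*Upper bound.* Since $s_1=\lfloor\sqrt{3N/2}\rfloor$,
$$h_1=\frac1{\zeta_n(s_1+1)}+\frac{s_1}3=D_1N^{1/2}+O(1).$$
Also $h_2\sim D_2N^{1/3}$, $h_3=O(N^{1/4})$ and $y=O(N^{-1/4})$. The upper bound follows from Lemma 7, with the rules constructed in the proof of Theorem 1.

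*Lower bound.* Take $\zeta=\zeta_n+H/n$, where $H=D_1N^{1/2}+(D_2-\eta)N^{1/3}$ and $\eta>0$. Then $nv(\zeta)=n\zeta^2/2=1+\zeta_nH+O(1/N)$. By (A.5) and Lemma 6, it suffices to prove that for each fixed $M$,
$$\inf_\tau\Psi(\tau)\ge1+\zeta_n\{D_1N^{1/2}+[D_2+o(1)]N^{1/3}\}.\tag{C.1}$$

Let $s=\lfloor N^{3/4}\rfloor$. As in Lemma 5, we may assume that $\tau$ does not stop on the zero sequence. Each sequence with exactly $j$ failures on which $\tau$ stops contributes at least
$$a_j=(n'-s)\int_0^{\zeta'}(\zeta'-\mu)\mu^j(1-\mu)^s\,d\mu$$
to the second term of $\Psi$. Integration gives $a_1=[1+O(N^{-1/4})]\zeta_n/3$ and $a_2\sim\zeta_n^2/6$.

Define $\nu\in\{1,2,3\}$ as follows.

- Let $\nu=1$ if $T_1\le s$ and $\tau$ stops on the sequence whose only failure is at $T_1$.
- Otherwise, let $\nu=2$ if $T_2\le s$ and $\tau$ stops on the sequence whose only failures are at $T_1$ and $T_2$.
- In all other cases let $\nu=3$.

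Then $T_\nu\wedge s$ is a stopping time, and it is at most $\tau$. We have $P_g(T_3>t)\le3/(t+1)$. By Wald's identity, the first term of $\Psi$ is at least
$$E_g\nu-3P_g(T_3>s)-2\zeta E_g(T_3\wedge s)=E_g\nu-O(N^{-3/4}).$$

For $t<u$,
$$P_g(T_1=t)=\frac1{t(t+1)},\qquad P_g(T_1=t,T_2=u)=\frac2{u^3-u}\ge\frac2{u^3}.$$
Fix $t\le s$. If $\tau$ stops on the sequence whose only failure is at $t$, then $t$ contributes at least $a_1$ to the second term of $\Psi$. If not, $t$ contributes $1/[t(t+1)]$ to $E_g\nu-1$. In that case each $u\in(t,s]$ contributes, in addition, either at least $a_2$ to the second term or at least $2u^{-3}$ to $E_g\nu-1$. Therefore
$$\Psi(\tau)\ge1+\sum_{t\le s}\min\Big\{a_1,\ \frac1{t(t+1)}+\phi_t\Big\}-O(N^{-3/4}),\qquad\phi_t=\sum_{u=t+1}^s(a_2\wedge2u^{-3}).$$

Uniformly in $t$, $\phi_t=O(a_2^{2/3})=o(a_1)$. Since $s_1^{-2}\sim a_1$, the second entry of the minimum is the smaller one for $t\ge2s_1$. So the sum is at least
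$$\sum_{t\le s}\min\Big\{a_1,\frac1{t(t+1)}\Big\}+\sum_{u\le s}(u-2s_1)^+(a_2\wedge2u^{-3}).$$

The first of these sums is at least
$$2\sqrt{a_1}-a_1-1/s=\zeta_nD_1N^{1/2}+O(N^{-3/4}).$$
Since $s_1=o(a_2^{-1/3})$ and $a_2^{-1/3}=o(s)$, the second is asymptotic to
$$\int_0^\infty(a_2u\wedge2u^{-2})\,du=3(a_2/2)^{1/3}\sim\zeta_nD_2N^{1/3}.$$
As $N^{-3/4}=o(\zeta_nN^{1/3})$, this proves (C.1). ∎

## D. Proof of Theorem 3

We use two inequalities for a random walk started at 0, whose i.i.d. steps $Y$ have finite variance.

- If $EY<0$, the supremum of the walk has mean at most $\mathrm{Var}(Y)/(2|EY|)$ (Kingman, 1962).
- If $EY>0$, the overshoot when the walk first exceeds $x\ge0$ has mean at most $E(Y^+)^2/EY$ (Lorden, 1970). By Wald's identity, the passage time has mean at most $x/EY+E(Y^+)^2/(EY)^2$.

*Upper bound.* Let $\zeta=\zeta_n$, $S_t=t\bar X_t$ and $0<\eta<1$. An arm is discarded at $T=T'\wedge T''$, where
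$$T'=\inf\{t:S_t>b\zeta t\},\qquad T''=\inf\{t:S_t>\zeta t+b\}.$$
Since $EK\le1/P_g(T=\infty)$, we have $R_n\le E_g[\mu(T\wedge n)]/P_g(T=\infty)$.

Let $\mu\le(1-\eta)\zeta$. The maximal inequality for the reverse martingale $\bar X_t$ gives $P_\mu(T'<\infty)\le1/b$. Kingman's inequality gives $P_\mu(T''<\infty)\le\kappa/(\eta b)$ for large $n$. Hence
$$P_g(T=\infty)\ge[1+o(1)](1-\eta)^\beta p_n.$$

For $(1+\eta)\zeta\le\mu\le2b\zeta$, Lorden's inequality gives $\mu E_\mu T''=O(b)$. This range contributes $O(b\,p(2b\zeta))=o(1)$ to $E_g[\mu(T\wedge n)]$.

For $\mu\ge2b\zeta$, the same inequality gives $\mu E_\mu T'\le4\kappa(1+\mu)$. For fixed $\mu$, the time $T'$ decreases to $T_1$ as $b\zeta\downarrow0$, so $\mu E_\mu T'\to m(\mu)$. By dominated convergence, this range contributes at most $\lambda+o(1)$.

For $\mu\le(1+\eta)\zeta$, bound $T\wedge n$ by $n$. With (3.1) we obtain
$$\limsup_{n\to\infty}\frac{R_n}N\le\frac{1+\beta(1+\eta)^{\beta+1}}{(\beta+1)(1-\eta)^\beta}.$$
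Let $\eta\to0$.

*Lower bound.* Now let $\zeta=(1-\eta)\zeta_n$, so that $nv(\zeta)\to\lambda'=(1-\eta)^{\beta+1}\lambda<\lambda$. Identity (A.4) needs no regularity conditions. It gives $R_n^*\ge(1-\eta)N$ provided that
$$E_g[\tau(\mu-\zeta)^++(n-\tau)(\zeta-\mu)^+]\ge nv(\zeta)\tag{D.1}$$
for all stopping times $1\le\tau\le n$.

If $q\equiv1$, the left side of (D.1) is at least $E_g(\mu-\zeta)^+$, which tends to $E_g\mu=\lambda$.

If $q(\mu)\to0$, fix $s$ with $E_g[\mu(T_1\wedge s)]>\lambda'$. When $\tau$ stops on the zero sequence of length $s$, the left side of (D.1) is at least $E_g\mu+\lambda'-o(1)$. Otherwise $\tau\ge T_1\wedge s$, and it is at least $E_g[\mu(T_1\wedge s)]-s\zeta$.

In every case (D.1) holds for large $n$. Let $\eta\to0$. ∎
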